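\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost Exact and Partial Ranking under a Known SST Matrix:\\
Thresholds and the Price of Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of $n$ parties can be given their exact rank from noisy pairwise comparisons, when the matrix of winning probabilities is known and strongly stochastically transitive (SST). Let $s_i$ be the squared distance between rows $i$ and $i+1$, multiplied by the expected number of games per pair. For probabilities bounded away from $0$ and $1$, we prove that almost exact ranking is possible if and only if $s_i\to\infty$ for all but $o(n)$ indices. A positive fraction of the ranks can be recovered if and only if a positive fraction of the $s_i$ stay away from zero. This answers a question of \citet{he} and rules out an all-or-nothing transition. Both thresholds are attained in polynomial time. The main tool is an algorithm that, for every SST matrix and every sampling rate, locates most parties up to a constant signal-to-noise ratio, with no logarithmic loss. It comes within $\eps$ of the Bayes risk using $\mathrm{poly}(1/\eps)$ times more comparisons, independently of $n$. Under a planted clique conjecture, a factor $\eps^{-1+o(1)}$ is necessary.
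\end{abstract}

\section{Introduction}
In pairwise ranking, $n$ parties play noisy games against each other and we wish to order them by strength. Strong stochastic transitivity is the standard nonparametric model for such data. It asks only that a stronger party do at least as well as a weaker one against every opponent. It covers the Bradley--Terry--Luce (BTL), Thurstone and noisy sorting models.

We work in the Bayesian setting of \citet{he}. The matrix $M$ of winning probabilities between ranks is known, and the ranks are assigned to the parties uniformly at random. In each of $m$ rounds, each pair plays with probability $p$. The natural signal-to-noise ratio between neighbouring ranks is
\[
s_i=mp\sum_{l=1}^n(M_{i+1,l}-M_{i,l})^2 .
\]
\citet{he} places the threshold for exact ranking at $\min_i s_i\asymp\log n$, using exhaustive maximization of the posterior. The efficient method in that paper counts wins. Counting sees only the row sums of $M$, and it can need $n$ times more comparisons than $s_i$ suggests.

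Two questions remain. \emph{When can all but a vanishing fraction of the ranks be recovered?} The impossibility side of this is posed as an open problem by \citet{he}. \emph{Can an efficient algorithm use all of the information in $s_i$?} The difficulty in the second question is circular. The information in $s_i$ may sit in the games against a few particular opponents, whose ranks are also unknown. Moreover, a solution that loses a factor $\log n$ cannot tell almost exact ranking from exact ranking.

Our contribution has three parts. Let $g(t)$ be the fraction of indices with $s_i\ge t$.

First, we determine the best possible fraction of exactly ranked parties, up to a constant rescaling of the sample size. If $M$ has entries in $[\gamma,1-\gamma]$, then for all $n,m,p$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:law}
g(C\eps^{-7})-\eps\ \le\ \text{polynomial-time accuracy}\ \le\ \text{Bayes accuracy}\ \le\ g(c\gamma\eps^{3})+\eps ,
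\end{equation}
where $c,C$ are absolute constants. We also obtain necessary and sufficient conditions for almost exact ranking and for partial ranking. Neither has an information-computation gap.

Second, we give the algorithm behind the left inequality. For every SST matrix and every sampling rate, it gives all but an $O(T^{-1/7})$ fraction of the parties a rank whose row is within squared distance $T/(mp)$ of the true row. It needs no smoothness, spacing or parametric assumption.

Third, we show that computation does have a price between the two thresholds. By \eqref{eq:law}, an efficient algorithm comes within $\eps$ of the Bayes risk if it is given $O(\eps^{-10}/\gamma)$ times more rounds. Under the $k$-partite planted clique conjecture, no factor $O(\eps^{-a})$ with $a<1$ suffices.

\textbf{Organization}: Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the limits and proves the lower bounds. Section 5 constructs and analyses the algorithm. One empirical process bound is proved in the appendix.

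\section{Related Work}
Estimation over the SST class was studied by \citet{sbgw}. \citet{sw} proved that counting wins is minimax optimal, up to constants, when separation is measured by row sums. \citet{he} proposed the Euclidean separation $s_i$ for a known matrix. We use the model of that paper but none of its results.

Fine results are known for particular matrices. \citet{gao} found the transition between polynomial and exponential error rates for Gaussian comparisons under a uniform separation condition. \citet{cgz} found it for BTL with regularly spaced strengths, with an efficient algorithm. For noisy sorting, \citet{bm} compute the maximum likelihood order at constant noise. \citet{mwr} give a multistage algorithm that is rate optimal up to logarithms, and \citet{ksy} determine the thresholds for weak and strong recovery in Kendall distance. These methods rely on the special form of the matrix.

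For general SST matrices, efficient algorithms were developed by \citet{mpw}, \citet{lm} and \citet{pcv}. They solve the harder problem in which $M$ is unknown. In our normalization, the best of these guarantees locates an average party up to a signal-to-noise ratio of $(nmp)^{1/6}$ times logarithms. We use knowledge of $M$ to reach a constant for most parties.

Two ideas come from these three papers: alternating between rows and columns through block averages, and comparing parties with nonnegative weights. We also use the doubly stochastic relaxation of permutations \citep{fogel}, filtering as in robust statistics \citep{dkk}, and a leave-one-out argument \citep{cfmw}. The hardness reduction uses the rejection technique of \citet{hwx} and \citet{bbh}. For all-or-nothing transitions in other models, see \citet{nwz}.

\section{Problem Formulations}
\subsection{Model Specification}
Ranks are numbered $1,\dots,n$, and a larger rank means a stronger party. A matrix $M\in[0,1]^{n\times n}$ is \emph{SST} if $M_{i,l}+M_{l,i}=1$ and $M_{i,l}$ is nondecreasing in $i$. Thus each row $M_i$ is a nonincreasing vector, and $M_1\le\dots\le M_n$ coordinatewise. This includes the matrices $F(w_i-w_l)$ of \citet{he}. We call $M$ \emph{$\gamma$-non-vanishing} if its entries lie in $[\gamma,1-\gamma]$.

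\begin{assumption}
The ranking $\pi^*$, which maps parties to ranks, is a uniform permutation. In each of $m$ rounds, each pair $\{a,b\}$ plays with probability $p$, and then $a$ wins with probability $M_{\pi^*(a),\pi^*(b)}$. These draws are independent given $\pi^*$. The estimator knows $M$, $m$ and $p$.
\end{assumption}

We write $L=mp$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between lines. Polynomial time means polynomial in $n$, $m$ and the bit length of the input, which we take to be rational.

\subsection{Preliminaries}
\begin{definition}[Disagreement]
Let $R(\hat\pi,\pi^*)=\frac1n\#\{a:\hat\pi(a)\ne\pi^*(a)\}$. The \emph{accuracy} of $\hat\pi$ is $1-\E R(\hat\pi,\pi^*)$, and the Bayes risk is $R^*=R^*(M,m,p)=\inf_{\hat\pi}\E R(\hat\pi,\pi^*)$.
\end{definition}

\begin{definition}[Almost exact and partial ranking]
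Along a sequence of models with $n\to\infty$, an estimator achieves \emph{almost exact ranking} if its accuracy tends to $1$. It achieves \emph{partial ranking} if its accuracy has a positive lower limit.
\end{definition}

\begin{definition}[Separation]
Let $\rho(i,j)=L\|M_i-M_j\|^2$. Put $s_i=\rho(i,i+1)$ for $i<n$, put $s_n=\infty$, and let
\[
g(t)=\tfrac1n\#\{i\in[n]:s_i\ge t\}.
\]
The \emph{diameter} of an interval $I$ of ranks is $\rho(\min I,\max I)$.
\end{definition}

Nonnegative vectors have nonnegative inner products. Hence
\begin{equation}\label{eq:super}
\rho(i,k)\ge\rho(i,j)+\rho(j,k)\qquad\text{for } i\le j\le k .
\end{equation}

For a doubly stochastic matrix $P$ and $x\in\mathbb R^n$, define
\[
\cE_P(x)=\sum_{b,l}P_{b,l}(x_l-x_b)^2,\qquad \cV_P(x)=\|x\|^2-\|Px\|^2\ge0 .
\]
The first quantity is linear in $P$. Its square root is a seminorm in $x$ and is at most $2\|x\|$. Expanding the squares gives
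\begin{equation}\label{eq:ident}
\cE_P(x)=2\ip{x}{x-Px}=\cV_P(x)+\|x-Px\|^2,\qquad
\ip{Px}{x-Px}=\cV_P(x)-\tfrac12\cE_P(x).
\end{equation}
By Birkhoff's theorem and the rearrangement inequality,
\begin{equation}\label{eq:rearr}
\ip{y}{x-Px}\ge0\qquad\text{whenever $x$ and $y$ are nonincreasing vectors.}
\end{equation}

\section{Fundamental Limits of Ranking}
\subsection{Information Theoretic Lower Bound}
\begin{theorem}[Impossibility]\label{thm:lower}
If $M$ is SST and $\gamma$-non-vanishing, then for every $t>0$,
\[
R^*\ge\frac1{4n}\sum_{i<n}e^{-8s_i/\gamma}
\qquad\text{and}\qquad
R^*\ge1-g(t)-10(t/\gamma)^{1/3}.
\]
\end{theorem}

\begin{proof}
Suppose two rankings differ by a permutation $\tau$ of the ranks. Permute first the rows of $M$ and then its columns. The triangle inequality and $M_{i,l}=1-M_{l,i}$ give
\[
\sum_{i,l}(M_{\tau(i),\tau(l)}-M_{i,l})^2\le4\sum_i\|M_{\tau(i)}-M_i\|^2 .
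\]
Bernoulli laws with means $x,y\in[\gamma,1-\gamma]$ have Kullback--Leibler divergence at most $2(x-y)^2/\gamma$. Summing over unordered pairs and rounds, the two laws of the data satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac4\gamma\sum_i\rho(i,\tau(i)).
\end{equation}

For the first bound, reveal the holders of all ranks except $i$ and $i+1$. Naming the holder of rank $i$ is then a test between two equally likely laws with $\mathrm{KL}\le8s_i/\gamma$. By the Bretagnolle--Huber inequality, it fails with probability at least $\frac14e^{-8s_i/\gamma}$. Now sum over $i$.

For the second bound, let $k=\lfloor(\gamma/4t)^{1/3}\rfloor$. The claim is trivial if $k=0$. Cut $[n]$ after each rank with $s_i\ge t$. Cut the pieces further to get at most $ng(t)+n/k$ intervals, each of size at most $k$.

Fix one such interval $I$, put $\lambda=|I|/k\le1$, and reveal the holders of all ranks outside $I$. By the triangle inequality, $\rho(i,j)\le|I|^2t$ for $i,j\in I$. By \eqref{eq:kl}, the mutual information between the data and the order inside $I$ is then at most $4|I|^3t/\gamma\le\lambda^3$.

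Let $N$ be the number of ranks in $I$ that the estimator assigns correctly. Let $\E_0$ be the expectation when the order inside $I$ is redrawn independently of the data. Then $\E_0\binom Nr\le1/r!$ for all $r$, so $\log\E_0e^{\lambda N}\le e^\lambda-1$. The Donsker--Varadhan inequality gives
\[
\lambda\,\E N\le\lambda^3+e^\lambda-1\le\lambda+2\lambda^2 .
\]
Thus $\E N\le1+2|I|/k$. Summing over the intervals, the accuracy is at most $g(t)+3/k$. Finally, $3/k\le10(t/\gamma)^{1/3}$.
\end{proof}

\subsection{Information Theoretic and Computational Upper Bound}
The next theorem is our main result. It does not need non-vanishing probabilities. Its proof occupies Section 5.

\begin{theorem}[Localization]\label{thm:local}
Let $M$ be any SST matrix, and let $m\ge1$, $p\in(0,1]$ and $T\ge1$. A randomized polynomial-time algorithm outputs disjoint intervals $I$ of ranks, each of diameter less than $T$, and disjoint sets $W_I$ of parties, with the following property. Say that party $a$ is \emph{at home} if $\pi^*(a)\in I$ and $a\in W_I$ for some $I$. For every value of $\pi^*$, the number $X$ of parties that are not at home satisfies
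\[
\E X\le CnT^{-1/7}.
\]
\end{theorem}

To obtain a ranking $\hat\pi_T$, choose for each $I$ a uniformly random maximum matching between $W_I$ and $I$. Then complete these matchings to a permutation in any way.

\begin{theorem}[Achievability]\label{thm:upper}
For every SST matrix and all $m,p$ and $T\ge1$,
\[
\frac1n\sum_a\Prob\big(\rho(\hat\pi_T(a),\pi^*(a))\ge T\big)\le CT^{-1/7}
\qquad\text{and}\qquad
\E R(\hat\pi_T,\pi^*)\le1-g(T)+CT^{-1/7}.
\]
\end{theorem}

\begin{proof}
A party that is at home and matched receives a rank in its own interval. At most $\sum_I(|W_I|-|I|)_+\le X$ parties are at home and unmatched. This proves the first bound.

A rank with $s_i\ge T$ can only be the largest rank of its interval, and at most $X$ ranks lie in no interval. So there are at least $ng(T)-X$ intervals. All but $2X$ of them satisfy $\pi^*(W_I)=I$. Each of these contributes one correct rank in expectation, which proves the second bound.
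\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:law}. We now derive the thresholds.

\begin{corollary}[Thresholds]\label{cor:thr}
Fix $\gamma>0$ and any sequence of $\gamma$-non-vanishing SST models with $n\to\infty$.
\begin{enumerate}
\item[(a)] Almost exact ranking is possible if and only if $g(T)\to1$ for every fixed $T$.
\item[(b)] Partial ranking is possible if and only if $\liminf g(t)>0$ for some fixed $t>0$.
\end{enumerate}
Whenever either is possible, it is possible in polynomial time.
\end{corollary}

\begin{proof}
Necessity in (a) follows from $R^*\ge\frac14(1-g(T))e^{-8T/\gamma}$. Necessity in (b) follows from the second bound of Theorem \ref{thm:lower} with $t$ small. For sufficiency in (a), use Theorem \ref{thm:upper} with the integer $T\in[1,n]$ that minimizes its second bound.

For sufficiency in (b), suppose $g(t)\ge\delta$ for all large $n$. Choose a constant $T$ with $\E X\le\delta n/2$. By \eqref{eq:super}, each interval contains at most $1+T/t$ ranks with $s_i\ge t$. So at least $N=(\delta n-X)_+/(1+T/t)$ intervals contain the rank of a party that is at home. Such a party is ranked correctly with probability at least $1/(|I|+|W_I|)$, and these denominators sum to at most $2n$. By the Cauchy--Schwarz and Jensen inequalities, the accuracy is at least
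\[
\frac{\E N^2}{2n^2}\ge\frac{\delta^2}{8(1+T/t)^2}. \qedhere
\]
\end{proof}

\begin{corollary}[Price of computation]\label{cor:price}
For $\eps\in(0,1)$, let $q=\lceil C\gamma^{-1}\eps^{-10}\rceil$. For every $\gamma$-non-vanishing SST matrix and all $n,m,p$, a polynomial-time estimator that observes $qm$ rounds has expected disagreement at most $R^*(M,m,p)+\eps$.
\end{corollary}

\begin{proof}
Multiplying $m$ by $q$ multiplies every $s_i$ by $q$. Compare the two ends of \eqref{eq:law}, with $\eps/2$ in place of $\eps$.
\end{proof}

\textbf{Discussion:} Both conditions in Corollary \ref{cor:thr} are unchanged when $mp$ is multiplied by a constant. So no non-vanishing SST model has an all-or-nothing transition: the Bayes risk cannot pass from $1-o(1)$ to $o(1)$ within a constant factor of the sample size.

By \eqref{eq:super}, $\sum_{i<n}s_i\le nmp$. Almost exact ranking therefore always needs $mp\to\infty$. This is far above the connectivity threshold $mp\asymp(\log n)/n$.

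As examples, BTL with equally spaced strengths in a fixed interval has $s_i\asymp mp/n$, so its condition for almost exact ranking is $mp/n\to\infty$. Noisy sorting, where $M_{i,l}=\frac12+\lambda\,\mathrm{sign}(i-l)$, has $s_i=2\lambda^2mp$, so its condition is $\lambda^2mp\to\infty$. In that model, win counts separate neighbours only when $\lambda^2mp\gtrsim n$.

\subsection{Computational Lower Bound}
Fix a partition of $n$ vertices into $k$ equal parts. The \emph{$k$-partite planted clique} problem asks to distinguish $G(n,1/2)$ from the same graph with a clique added on one uniformly chosen vertex per part. We use the conjecture of \citet{bb} in the following form: if $k\le n^{1/2-\Omega(1)}$, no randomized polynomial-time test has an advantage bounded away from zero.

\begin{theorem}\label{thm:hard}
Assume this conjecture, and fix $a\in(0,1)$ and $C_0>0$. No polynomial-time estimator satisfies Corollary \ref{cor:price} for all $n,M,m,\eps$ with $q=\lceil C_0\eps^{-a}\rceil$, even for $\gamma=1/4$ and $p=1$.
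\end{theorem}

\begin{proof}
Choose $\delta>0$ with $a(1+\delta)<1$. Let $k\to\infty$ and put
\[
h=\lceil k^{1+\delta}\rceil,\qquad n=2kh,\qquad \beta=\frac1{12k},\qquad m=\lceil k\log^2n\rceil,\qquad\eps=\frac kn .
\]
Split the upper half of the ranks into $k$ consecutive groups of size $h$, numbered $1,\dots,k$ from the middle outward. Do the same for the lower half. Call the outermost rank of each group \emph{special}, and let $z_i$ be the indicator that $i$ is special. For $i$ in upper group $u$ and $l$ in lower group $u'$, set
\[
M_{i,l}=1-M_{l,i}=\tfrac12+\beta(u+u'+z_iz_l).
\]
Entries within a half equal $1/2$. This matrix is SST, with entries in $[1/4,3/4]$.

\emph{The Bayes risk with $m$ rounds.} Parties in different groups have expected win counts that differ by at least $m\beta k(h-1)\gg\sqrt{mn\log n}$. So counting finds all groups with probability $1-o(1)$. Next choose one party per group so as to maximize the number of wins of the chosen upper parties over the chosen lower parties. A choice with $r$ errors misses $d\ge kr/2$ of the $k^2$ special pairs. By Hoeffding's inequality, it does at least as well as the truth with probability at most $e^{-\beta^2dm}\le e^{-r\log^2n/288}$. There are at most $n^r$ such choices, so all special parties are found with probability $1-o(1)$. A random order on the other parties gives one more correct rank per group in expectation. Hence $n(1-R^*)\ge(4-o(1))k$.

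\emph{What the estimator must find.} With $qm$ rounds, the supposed estimator gets $(3-o(1))k$ ranks right in expectation. The non-special ranks of a group are exchangeable, so they contribute at most $2k$ in total. Thus $(1-o(1))k$ of the $2k$ special ranks are right in expectation. With probability at least $1/3-o(1)$, at least $k/2$ of them are right.

\emph{The reduction.} Take a $2k$-partite planted clique instance, and identify its parts with the groups. Games within a half are fair coin flips. For a pair from upper group $u$ and lower group $u'$, let $\mu_0$ and $\mu_1$ be the laws of $qm$ games with $z_iz_l=0$ and $z_iz_l=1$.

Their log-likelihood ratio is a sum of $qm$ independent terms, each of size $O(\beta)$ and mean $O(\beta^2)$. Also $qm\beta^2\le n^{-\Omega(1)}$. By Hoeffding's inequality, the event $\{d\mu_1/d\mu_0\le3/2\}$ has $\mu_1$-probability $1-o(n^{-2})$. Let $\mu_1'$ be $\mu_1$ conditioned on this event, so that $\mu_1'\le2\mu_0$. Draw the games from $\mu_1'$ if the pair is an edge, and from $2\mu_0-\mu_1'$ otherwise. This takes polynomial time, since these probabilities depend only on the number of wins. Finally, relabel the parties uniformly at random.

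If a clique is planted, pairs inside it receive $\mu_1'$ and the other pairs receive exactly $\mu_0$. So the data are within $o(1)$ in total variation of the ranking model whose special parties are the clique vertices. Run the estimator, and let $S$ be the $2k$ vertices that it puts at special ranks.

With high probability, every set of $d\le2k$ vertices of $G(n,1/2)$ spans $\frac12\binom d2+O(k^{3/2}\sqrt{\log n})$ edges. Test whether $S$ spans more than $\frac12\binom{2k}2+k^2/20$ edges. Without a clique, this has probability $o(1)$. With a clique, $S$ contains $k/2$ clique vertices with probability at least $1/3-o(1)$, and they add $(1-o(1))k^2/16$ edges. Since $2k\le n^{1/2-\Omega(1)}$, this contradicts the conjecture.
\end{proof}

\section{Efficient Algorithm}
This section proves Theorem \ref{thm:local}. We may assume that $T$ exceeds a large absolute constant, since otherwise an empty output suffices.

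The algorithm maintains intervals of ranks, called \emph{blocks}. Each block $I$ has a set $W_I$ of candidate parties, called its \emph{window}. Every stage halves the bound on the diameters. A matching step first uses the pooled games of each window to estimate the ranks of all opponents. Wrong members of a window add noise to this step, but by \eqref{eq:rearr} they never favour a wrong order. A routing step then uses these estimates to divide each window. The fraction of parties lost at a stage is a negative power of the diameter. The losses thus form a geometric series, and this is why no logarithm appears.

\subsection{The Tree of Blocks}
Put
\[
\Lambda_j=2^jT,\qquad K_j=\lfloor(\Lambda_j/700)^{1/7}\rfloor,
\]
and let $J\ge0$ be the least integer with $\Lambda_J>nL$. The blocks of level $j$ will be disjoint intervals of diameter less than $\Lambda_j$. They do not depend on the data. The only block of level $J$ is $[n]$. For an interval $I$, let $\phi_I$ be the average of the rows $M_i$, $i\in I$. We omit the index $j$ when the level is fixed.

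Let $I$ be a block of level $j\ge1$, and let $B=\lceil|I|/K\rceil$. A rank $x$ is a \emph{gate} of $I$ if the intervals $G^-=[x-B+1,x]$ and $G^+=[x+1,x+B]$ lie in $I$ and
\begin{equation}\label{eq:gate}
L\|\phi_{G^+}-\phi_{G^-}\|^2\ge324K^5 .
\end{equation}
Let $y$ be the largest rank in $I$ with $\rho(\min I,y)<\Lambda/2$. Let $x_1$ be the largest gate with $x_1\le y$, or $\min I-1$ if there is none. Let $x_2$ be the smallest gate with $x_2>y$, or $\max I$ if there is none. Remove $2(B-1)$ ranks from both ends of each of the segments
\[
[\min I,x_1],\qquad[x_1+1,x_2],\qquad[x_2+1,\max I].
\]
What remains are the lower, middle and upper \emph{children} of $I$. The nonempty children are the blocks of level $j-1$.

\begin{lemma}\label{lem:tree}
The children have diameter less than $\Lambda/2$, and they cover all but $12|I|/K$ ranks of $I$. Let $i$ lie in a child and let $x\in\{x_1,x_2\}$ be a gate. Then $M_i\ge\phi_{G^+}$ if $i>x$, and $M_i\le\phi_{G^-}$ if $i\le x$.
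\end{lemma}

\begin{proof}
At most $12(B-1)\le12|I|/K$ ranks are removed. A remaining rank $i>x$ satisfies $i\ge\max G^+$, and a remaining rank $i\le x$ satisfies $i\le\min G^-$. This gives the last claim.

The lower child lies in $[\min I,y]$, which has diameter less than $\Lambda/2$. The upper child lies in $[y+1,\max I]$, which has diameter less than $\Lambda/2$ by \eqref{eq:super} and the maximality of $y$.

Suppose the middle child is nonempty. Tile the middle segment from below by intervals $G_1,\dots,G_r$ of length $B$, leaving fewer than $B$ ranks over. Then $r\le K$. There is no gate strictly between $x_1$ and $x_2$, so the triangle inequality gives
\[
L\|\phi_{G_r}-\phi_{G_1}\|^2\le324K^7<\Lambda/2 .
\]
The middle child lies in $[\max G_1,\min G_r]$. So its rows lie coordinatewise between $\phi_{G_1}$ and $\phi_{G_r}$.
\end{proof}

\subsection{The Procedure}
A \emph{slot} is a pair $\{a,b\}$ together with a round. Give each slot independently one of three equally likely labels: \emph{reference}, \emph{test for $a$}, or \emph{test for $b$}. For every party $a$ and every round, also add a simulated slot of $a$ against itself. It is a test for $a$ with probability $1/3$, it is played with probability $p$, and a fair coin decides the result. Define
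\[
Y_{a,b}=\frac3L\,\#\{\text{reference games in which $a$ beats $b$}\},\qquad Y_{a,a}=\frac12 .
\]
The data are split only once, and the same games are used at every level.

Start with all parties in the window of $[n]$. For $j=J,\dots,1$, carry out the following two steps.

\medskip\noindent\textbf{Matching.}
Let $v=K^3/L$, $r=\lceil n/v\rceil$ and $Z_I=\sum_{a\in W_I}Y_{a,\cdot}$. Let $A_1$ be the set of level-$j$ blocks with $|W_I|\le K|I|$. For $t=1,\dots,r$, compute
\begin{equation}\label{eq:qp}
P_t\in\arg\max_P\ \sum_{I\in A_t}\Big(\ip{Z_I}{P\phi_I}-\frac{|I|}{2K}\|P\phi_I\|^2\Big).
\end{equation}
Here $P$ ranges over doubly stochastic matrices, with rows indexed by parties and columns by ranks. Ties are broken by a fixed rule. Obtain $A_{t+1}$ from $A_t$ by deleting every $I$ with $\sum_{u\le t}\cV_{P_u}(\phi_I)>rv$. At the end, set $\bar P=\frac1r\sum_tP_t$.

\medskip\noindent\textbf{Routing.}
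For a block $I$ and a gate $x\in\{x_1,x_2\}$, put
\[
w=\bar P(\phi_{G^+}-\phi_{G^-}),\qquad z=\tfrac12\bar P(\phi_{G^+}+\phi_{G^-}).
\]
A party $a\in W_I$ \emph{passes} the gate if
\begin{equation}\label{eq:test}
S=\sum w_b\big(\mathbf 1\{a\text{ wins}\}-z_b\big)>0 .
\end{equation}
The sum is over the games played in test slots for $a$, and $b$ is the opponent. If $x_1$ is not a gate, every party passes it. If $x_2$ is not a gate, every party fails it.

A party that fails $x_1$ enters the window of the lower child. A party that passes both enters the window of the upper child. The others enter the window of the middle child. A party sent to an empty child takes no further place in a window.

\medskip
The output consists of the blocks and windows of level $0$. There are $O(\log(nm))$ levels, and each solves at most $nm$ convex quadratic programs. Such programs can be solved exactly in polynomial time \citep{ktk}.

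\subsection{Analysis of the Matching Step}
From now on we fix $\pi^*$ and name each party by its true rank. The true assignment is then the identity matrix, and $\xi=Y-M$ has mean zero.

Party $a$ is \emph{at home at level $j$} if $a\in I\cap W_I$ for some level-$j$ block $I$. It is then also at home at all higher levels. Let $X_j$ count the parties that are not at home at level $j$. For a block $I$ of level $j\ge1$, we say that
\begin{itemize}
\item $I$ is \emph{live} if $|W_I|\le K|I|$ and $|I\setminus W_I|\le|I|/K^3$;
\item $I$ is \emph{accurate} if $\cE_{\bar P}(\phi_I)\le v$.
\end{itemize}

The windows depend on $\xi$, so we need a noise bound that is uniform over them. A \emph{placement} $\omega$ is a map from a subset of the parties to the level-$j$ blocks. Define
\[
\Xi(\omega)=\sum_b\max_l\sum_{a\in\mathrm{dom}\,\omega}\big(\xi_{a,b}f_{abl}-f_{abl}^2\big),
\qquad
f_{abl}=\frac{\phi_{\omega(a)}(l)-\phi_{\omega(a)}(b)}{2K^2}.
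\]
The windows define a placement $\omega_j$. Let $\Xi_j$ be the maximum of $\Xi$ over all restrictions of $\omega_j$.

\begin{lemma}\label{lem:match}
The level-$j$ blocks that are live but not accurate have total size at most $64(n+L\Xi_j)/K$.
\end{lemma}

\begin{proof}
Fix $t$ and write $P=P_t$. Let $\theta_I=\sum_{a\in W_I}M_a$ and $D_I=\ip{\theta_I}{\phi_I-P\phi_I}$. The derivative of the objective in \eqref{eq:qp} at $P$, in the direction of the identity matrix, is nonpositive. By \eqref{eq:ident}, this says
\[
\sum_{I\in A_t}D_I\le\sum_{I\in A_t}\Big(\ip{Z_I-\theta_I}{P\phi_I-\phi_I}-\frac{|I|}{2K}\cE_P(\phi_I)\Big)+\frac1K\sum_{I\in A_t}|I|\,\cV_P(\phi_I).
\]
Every $I\in A_t$ has $|I|\ge|W_I|/K$. So the first sum on the right is at most
\[
2K^2\sum_{b,l}P_{b,l}\sum_a\big(\xi_{a,b}f_{abl}-f_{abl}^2\big)\le2K^2\,\Xi_j ,
\]
where $a$ ranges over the windows of the blocks in $A_t$. Hence
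\begin{equation}\label{eq:basic}
\sum_{I\in A_t}D_I\le2K^2\,\Xi_j+\frac1K\sum_{I\in A_t}|I|\,\cV_P(\phi_I).
\end{equation}

By \eqref{eq:rearr}, $D_I\ge0$ for every block, whatever its window contains. Now let $I$ be live. Put $\eta=|I\setminus W_I|/|I|\le K^{-3}$, and let $\psi$ be the average of the rows indexed by $I\cap W_I$. The vectors $\theta_I-(1-\eta)|I|\psi$ and $\phi_I-(1-\eta)\psi$ are nonnegative combinations of rows, so they are nonincreasing. Two applications of \eqref{eq:rearr} give
\[
D_I\ge(1-\eta)^2|I|\,\ip{\psi}{\psi-P\psi}\ge\frac{|I|}8\,\cE_P(\psi).
\]
The diameter of $I$ is less than $\Lambda$, so $\|\phi_I-\psi\|^2\le\eta^2\Lambda/L$. Therefore
\[
\cE_P(\phi_I)\le2\cE_P(\psi)+8\eta^2\Lambda/L\le2\cE_P(\psi)+v/2 .
\]
The last step holds because $\eta^2\Lambda\le CK$ and $K$ is large. We conclude that
\begin{equation}\label{eq:live}
D_I\ge\frac{|I|}{16}\Big(\cE_P(\phi_I)-\frac v2\Big)\qquad\text{for every live }I .
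\end{equation}

We now sum over $t$. Since $\cV_P(\phi_I)\le n\le rv$, the deletion rule ensures that
\[
\sum_{t:\,I\in A_t}\cV_{P_t}(\phi_I)\le2rv\qquad\text{for every }I .
\]
A live block lies in $A_1$. If it is not accurate, then $\sum_{t:\,I\in A_t}\cE_{P_t}(\phi_I)>rv$. Indeed, if it is deleted, this follows from $\cE_P\ge\cV_P$. If it is never deleted, the sum equals $r\,\cE_{\bar P}(\phi_I)$.

Let $H$ be the total size of these blocks. Then \eqref{eq:basic} and \eqref{eq:live} give
\[
\frac{rvH}{32}\le2rK^2\,\Xi_j+\frac{2rvn}K .
\]
Substituting $v=K^3/L$ completes the proof.
\end{proof}

The noise term is controlled by the following bound, which is proved in the appendix. It does not depend on the number of vectors.

\begin{lemma}\label{lem:chain}
Let $U_{a,k}$, for $a\in[n]$ and $k\in[m]$, be independent Bernoulli variables with means at most $p$. Put $\zeta_a=\frac3L\sum_k(U_{a,k}-\E U_{a,k})$. Let $\mathcal F\subset[0,1]^n$ be a finite set that contains $0$ and is totally ordered coordinatewise. Then
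\[
\E\exp\Big(cL\max_{f\in\mathcal F}\big(|\ip\zeta f|-\|f\|^2\big)\Big)\le C .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
For every $j\ge1$, we have $L\,\E\Xi_j\le C\big(n+\sum_{k\ge j}\E X_k\big)$.
\end{lemma}

\begin{proof}
Fix a deterministic placement $\omega$ and a column $b$. The vectors $(f_{abl})_a$ with $l\le b$ are nonnegative and totally ordered. The same is true of their negatives for $l\ge b$. By Lemma \ref{lem:chain}, the $b$-th summand $\Xi^{(b)}$ of $\Xi(\omega)$ satisfies $\E e^{cL\Xi^{(b)}}\le C$.

The slots are independent, and each affects at most two of these summands. The inequality of \citet{finner} states that $\E\prod_bH_b\le\prod_b(\E H_b^2)^{1/2}$ for nonnegative functions $H_b$ of independent variables, provided each variable affects at most two of them. After halving $c$, we get
\begin{equation}\label{eq:mgf}
\E e^{cL\Xi(\omega)}\le C^n .
\end{equation}

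For $a\in\mathrm{dom}\,\omega$, let $\kappa_a$ be the number of generations one must climb from the block $\omega(a)$ to reach a block containing $a$. Put $\kappa(\omega)=\sum_a\kappa_a$. For a given $a$, at most $3^d$ level-$j$ blocks have $\kappa_a=d$. Hence
\[
\sum_\omega6^{-\kappa(\omega)}\le\Big(1+\sum_{d\ge0}2^{-d}\Big)^n=3^n .
\]
Let $\Sigma=\sum_\omega6^{-\kappa(\omega)}e^{cL\Xi(\omega)}$. By \eqref{eq:mgf} and Jensen's inequality, $\E\log\Sigma\le Cn$. Restricting a placement does not increase $\kappa$, so
\[
cL\,\Xi_j\le\log\Sigma+\kappa(\omega_j)\log6 .
\]
The windows are nested. So a party with $\kappa_a=d$ in $\omega_j$ is not at home at levels $j,\dots,j+d-1$. Thus $\kappa(\omega_j)\le\sum_{k\ge j}X_k$, and we take expectations.
\end{proof}

\subsection{Analysis of the Routing Step}
A party is \emph{misrouted at level $j$} if it is at home in an accurate level-$j$ block and its rank lies in a child of that block, but it is not at home at level $j-1$. Let $N_j$ be the number of such parties.

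\begin{lemma}\label{lem:route}
For every $j\ge1$, we have $\E N_j\le4n\,e^{-K_j^5/4}$.
\end{lemma}

\begin{proof}
Fix a party $a$ in a child of a level-$j$ block $I$. Consider a modified run in which, at all levels above $j$, party $a$ is sent to the child that contains it, and its test games are not read. If $a$ is at home at level $j$ in the real run, then both runs compute the same $\bar P$ at level $j$. We may therefore use the matrix $\bar P$ of the modified run. Given the labels, it is independent of the games in the test slots for $a$.

Fix a gate $x\in\{x_1,x_2\}$ and suppose $a>x$; the case $a\le x$ is symmetric. Let $h_b$ be the number of test slots for $a$ with opponent $b$. The $h_b$ are independent $\mathrm{Bin}(m,1/3)$ variables. Define $\ip u{u'}_a=p\sum_bh_bu_bu'_b$, and note that $\|u\|_a^2\le L\|u\|^2$.

Let $\Delta=\phi_{G^+}-\phi_{G^-}$. Then $\|\Delta\|_a^2$ is a sum of independent variables in $[0,1]$. By \eqref{eq:gate}, its mean is at least $108K^5$. By the Chernoff bound,
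\begin{equation}\label{eq:labels}
\|\Delta\|_a\ge6K^{5/2}
\end{equation}
except with probability $e^{-24K^5}$.

Condition on labels that satisfy \eqref{eq:labels}, and on a matrix $\bar P$ for which $I$ is accurate. All rows are nonincreasing, so for all $b$ and $l$,
\[
B\,|\phi_{G^\pm}(l)-\phi_{G^\pm}(b)|\le|I|\,|\phi_I(l)-\phi_I(b)| .
\]
Since $|I|\le KB$, the errors $e^\pm=\bar P\phi_{G^\pm}-\phi_{G^\pm}$ satisfy
\[
\|e^\pm\|_a^2\le L\,\cE_{\bar P}(\phi_{G^\pm})\le LK^2v=K^5 .
\]
As $w=\Delta+e^+-e^-$, we get $\|w\|_a\ge4K^{5/2}$. We also have $w\ge0$, and $M_a\ge\phi_{G^+}$ by Lemma \ref{lem:tree}. So the conditional mean of the score \eqref{eq:test} is
\[
\ip w{M_a-z}_a\ge\ip w{\phi_{G^+}-z}_a=\tfrac12\|w\|_a^2-\ip w{e^+}_a\ge\tfrac14\|w\|_a^2 .
\]
The score is a sum of independent terms in $[-1,1]$, one per slot. Their second moments sum to at most $\|w\|_a^2$. Using $e^{-u}\le1-u+u^2$ on $[-1,1]$, we obtain
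\[
\Prob(S\le0)\le\E e^{-S/8}\le e^{-\|w\|_a^2/64}\le e^{-K^5/4}.
\]
Add the probability that \eqref{eq:labels} fails, and sum over the two gates and all parties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
Let $F_j$ be the total size of the level-$j$ blocks that are not accurate although all their proper ancestors are.

Consider a party that is at home at level $k$ but not at level $k-1$. Either its rank lies in no child, or its block is not accurate, or it is misrouted. In the second case it is counted in $F_{k'}$ for some $k'\ge k$. By Lemma \ref{lem:tree},
\begin{equation}\label{eq:X}
X_j\le\sum_{k>j}\Big(\frac{12n}{K_k}+F_k+N_k\Big).
\end{equation}

Let $I$ be a block counted in $F_j$. Its proper ancestors are accurate, so every party in $I\setminus W_I$ was misrouted at a higher level. There are three possibilities for $I$.
\begin{enumerate}
\item $|I\setminus W_I|>|I|/K_j^3$. These blocks have total size at most $K_j^3\sum_{k>j}N_k$.
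\item $|W_I|>K_j|I|$. The windows are disjoint, so these blocks have total size at most $n/K_j$.
\item $I$ is live. These blocks are covered by Lemma \ref{lem:match}.
\end{enumerate}

Put $\sigma=\frac1n\sum_{j=0}^J\E X_j$, which is finite. Recall that $K_j\asymp(2^jT)^{1/7}$. Lemmas \ref{lem:match}, \ref{lem:noise} and \ref{lem:route} give
\[
\E F_j+\E N_j\le\frac{Cn(1+\sigma)}{K_j}.
\]
Insert this in \eqref{eq:X} and sum over $j$:
\[
\sigma\le C(1+\sigma)\sum_{k\ge1}\frac k{K_k}\le C(1+\sigma)\,T^{-1/7}.
\]
Since $T$ is large, this forces $\sigma\le CT^{-1/7}$. In particular, $\E X_0\le CnT^{-1/7}$. \qed

\medskip
\textbf{Discussion:} Two features of the proof replace union bounds that would each cost a factor $\log n$. The deletion rule lets the matching step work when an unknown set of windows is wrong. Lemma \ref{lem:noise} allows the same data to be used at all levels, because nearly correct windows can be described with $O(n)$ bits.

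\section{Future Work}
Under the planted clique conjecture, the exponent of $1/\eps$ in the price of computation lies between $1$ and $10$. We have not determined it. The instances in Theorem \ref{thm:hard} have $\eps$ polynomially small in $n$, and it would be useful to have evidence of a gap for fixed $\eps$.

Our algorithm applies to all SST matrices, but the matching lower bound needs non-vanishing probabilities. Without that assumption, $s_i$ should presumably be defined through the Hellinger distance. We do not know whether Theorem \ref{thm:local} holds in that metric.

\section{Conclusion}
For a known non-vanishing SST matrix, the number of ranks that can be recovered exactly is governed by the number of adjacent rows that the data can distinguish. This gives the thresholds for almost exact and partial ranking and excludes an all-or-nothing transition. A polynomial-time algorithm attains both thresholds. Between them, coming within $\eps$ of the Bayes risk efficiently costs a factor polynomial in $1/\eps$ and independent of $n$. Under the planted clique conjecture, a polynomial factor cannot be avoided.

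\appendix
\section{Proof of Lemma \ref{lem:chain}}
We use Dudley's bound in the following form \citep[Section 2.2]{vw}. Suppose a process on a finite set has sub-Gaussian increments with respect to a semimetric, and that it vanishes at one point. Then its maximal absolute value has sub-Gaussian norm at most $C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number at radius $u$.

For an integer $d\ge0$, let $\mathcal F_d=\{f\in\mathcal F:L\|f\|^2<d+1\}$, and let $f^d$ be its largest element. Let $\epsilon_{a,k}$ be independent uniform signs. Split $\mathcal F$ according to the integer part of $L\|f\|^2$, and symmetrize. The expectation in the lemma is then at most
\begin{equation}\label{eq:peel}
\sum_{d\ge0}e^{-cd}\;\E\exp\Big(6c\max_{f\in\mathcal F_d}\Big|\sum_{a,k}\epsilon_{a,k}U_{a,k}f_a\Big|\Big).
\end{equation}

Condition on $U$, and put $Q(f)=\sum_{a,k}U_{a,k}f_a^2$. The process in \eqref{eq:peel} has sub-Gaussian increments for the semimetric $Q(f-f')^{1/2}$. For $0\le f'\le f$, we have
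\[
Q(f-f')\le Q(f)-Q(f').
\]
Since $\mathcal F_d$ is totally ordered, its covering number at radius $u\,Q(f^d)^{1/2}$ is at most $1+u^{-2}$, and it equals $1$ for $u\ge1$. By Dudley's bound, the maximum has sub-Gaussian norm at most $C\,Q(f^d)^{1/2}$. The conditional expectation of the exponential in \eqref{eq:peel} is therefore at most $2\exp(C_1c^2Q(f^d))$, for an absolute constant $C_1$.

For $0\le\lambda\le1$, independence gives
\[
\E e^{\lambda Q(f^d)}\le\exp\big(2\lambda L\|f^d\|^2\big)\le e^{2\lambda(d+1)} .
\]
Choose $c\le\min\{1,1/(4C_1)\}$. Then \eqref{eq:peel} is at most $\sum_{d\ge0}2e^{-cd+c(d+1)/2}$, which is an absolute constant. \qed

\end{document}
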